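\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Ric}{\mathcal R}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}
\title{When Can the State Weight Replace the Terminal Weight\\ in Finite Horizon Optimisation based Control?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model predictive control (MPC) is often run with a fixed horizon and no terminal weight, and the state weight is tuned instead. We study what such tuning can achieve when the input weight is kept. For unconstrained stabilisable linear systems with positive definite quadratic weights, nothing is lost: at every horizon $N$, some positive definite quadratic state weight gives exactly the infinite horizon optimal controller. For nonlinear systems with compact constraints, continuous data and a continuous optimal cost, the answer depends on $N$. If $N\le2$, a continuous state weight gives asymptotic stability and a cost within any prescribed factor $1+\varepsilon$ of the optimum. For every $N\ge3$ we construct a system on which each Borel state weight loses a factor of at least $N^\beta$ from some initial state, where $\beta>0$ is a small absolute constant. These systems have smooth dynamics and a quadratic cost, but artificial, disconnected state constraints. Stability with a loss of at most $N$ is always achievable. Within this nonlinear class, one and two are therefore the only horizons at which the state weight can always replace the terminal weight with arbitrarily small loss.
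\end{abstract}

\section{Introduction}

Let a system $x^+=f(x,u)$ be controlled by minimising, at each time $k$, the cost
\begin{equation}\label{eq:cost}
\sum_{i=0}^{N-1}\big[q(x(k+i+1|k))+r(u(k+i|k))\big]
\end{equation}
and applying the first input. This form of model predictive control (MPC) has no terminal weight and no terminal constraint. If $q$ is the weight $q_0$ by which performance is actually judged, the closed loop may be unstable. The classical remedy is a terminal weight that is a control Lyapunov function (CLF) \citep{mayne}. Other remedies are a long horizon \citep{grimm,gpsw,kzg} and weights that grow along the horizon \citep{alamir,perez}. For constrained linear MPC in general, global stability is undecidable already at horizon one \citep{lofberg}.

\citet{chen} considered the case in which the horizon must stay short, often one or two steps, and no terminal weight is wanted. He introduced the optimal one-step value function (OSVF) and proposed a contractive terminal constraint for use when the OSVF is a CLF; see also \citet{chenyan}. If it is not a CLF, his design procedure changes the stage cost, provided that performance remains acceptable, and otherwise returns to a terminal weight or a longer horizon. This raises the question studied here. \emph{At a given horizon, can a change of the state weight always deliver stability without sacrificing performance, or is there something that only a terminal weight can do?}

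Several earlier results come close to this question. The fake Riccati equation of \citet{poubelle}, and its nonlinear version in \citet{magni}, show that certain receding horizon controllers are optimal for \emph{some} infinite horizon cost. We need the converse, with the infinite horizon cost prescribed. \citet{gros} and \citet{kordabad} prove that MPC can represent an optimal policy at any horizon, but they use a terminal weight and a stage cost that depends jointly on state and input. Controller matching \citep{dicairano,zanon} also has terminal weights or cross terms at its disposal. The bounds of \citet{gpsw} and \citet{kzg} can guide the tuning of a stage cost, but they do not determine the best performance, measured in the original cost, over all tunings.

We keep the input weight $r$ and prove the following.
\begin{enumerate}
\item In the unconstrained linear quadratic case with positive definite weights, the terminal weight is redundant at every horizon. The optimal controller, and every controller designed with a standard quadratic terminal weight, is reproduced exactly by (\ref{eq:cost}) with a quadratic $q$ (Theorem~\ref{thm:lq}).
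\item For constrained nonlinear systems satisfying Assumptions A1--A2 below, it is redundant up to an arbitrarily small loss when $N\le2$. At any horizon, stability can be obtained with a loss of at most a factor $N$ (Theorem~\ref{thm:pos}).
\item For each $N\ge3$ there is a system in the same class on which all Borel state weights lose a factor $N^\beta$ (Theorem~\ref{thm:neg}). So the worst-case performance of the \emph{best tuned} controller deteriorates polynomially as the horizon grows.
\end{enumerate}

Some of the proof ideas come from other subjects. Fixed point theorems were applied to positive definite matrix equations by \citet{ran} and \citet{hillar}, and the former also study order-reversing iterations. The encoding of arithmetic gates in equilibrium conditions follows \citet{dgp}. The use of ergodicity to exclude measurable solutions is borrowed from work on Bayesian games \citep{simon,hellman}.

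Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:main} states the three theorems and proves the first two. Section~\ref{sec:lower} proves the third. Section~\ref{sec:example} revisits an example of \citet{chen}, and Section~\ref{sec:concl} concludes.

\section{Finite Horizon MPC with a Retuned State Weight}\label{sec:setup}

Consider
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad x\in\X,\quad u\in\U,
\end{equation}
where $\X$ and $\U$ are subsets of Euclidean spaces that contain the origin, and $f(0,0)=0$. The admissible inputs at $x$ are $\U(x)=\{u\in\U:f(x,u)\in\X\}$. The \emph{true cost} of an admissible trajectory is
\[
J=\sum_{k=0}^\infty\big[q_0(x(k+1))+r(u(k))\big],
\]
and $J^*(x)$ is its infimum over trajectories starting at $x$. For the global results on nonlinear systems we assume:
\begin{itemize}
\item[A1:] $\X$ and $\U$ are compact, and $f,q_0,r$ are continuous. The weight $q_0$ is positive definite, $r\ge0$ and $r(0)=0$. The set $\U(x)$ is nonempty and depends continuously on $x\in\X$ in the Hausdorff metric.
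\item[A2:] $J^*$ is finite and continuous on $\X$.
\end{itemize}

\begin{defn}
A \emph{retuning} for horizon $N$ is a Borel function $q:\X\to[0,\infty)$ with $q(0)=0$ such that (\ref{eq:cost}) has a minimiser, subject to (\ref{eq:sys}), at every state. A \emph{closed-loop trajectory} is obtained by applying the first input of any minimiser at each time.
\end{defn}

Under A1 every continuous nonnegative $q$ with $q(0)=0$ is a retuning. Multiplying $r$ by a positive constant is the same as rescaling $q$, so this freedom is included. For $W:\X\to[0,\infty)$ put
\[
TW(x)=\inf_{u\in\U(x)}\big[r(u)+W(f(x,u))\big].
\]
The operator $T$ is monotone and nonexpansive in the supremum norm, and $T(cW)\le c\,TW$ for $c\ge1$. Under A1 it preserves continuity, by Berge's maximum theorem. Define
\begin{equation}\label{eq:W}
W_0=0,\qquad W_1=q,\qquad W_{n+1}=q+TW_n\quad(n\ge1).
\end{equation}
Thus $W_n(x)$ is the infimal retuned cost of a trajectory that starts at $x$ and has $n$ states and $n-1$ inputs. In particular $W_n\le W_{n+1}$. The input applied by MPC minimises
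\begin{equation}\label{eq:law}
r(u)+W_N(f(x,u)),
\end{equation}
and the OSVF of \citet{chen} is $m=Tq$.

\begin{defn}
A \emph{Lyapunov weight} is a continuous $F:\X\to[0,\infty)$ with $F(0)=0$ and $F\ge q_0+TF$.
\end{defn}

Equivalently, $F-q_0$ is a terminal weight satisfying the usual decrease condition on $\X$. MPC with this terminal weight has true cost at most $TF$. Under A1--A2, Bellman's equation shows that $V=q_0+J^*$ is a Lyapunov weight, with $TV=J^*$.

\begin{rem}
The separable form of (\ref{eq:cost}) matters. The stage cost $q_0(x^+)+r(u)+J^*(x^+)-J^*(x)$ gives optimal control at every horizon, as in reward shaping \citep{ng}. But its sum telescopes, so it is just the terminal weight $J^*$ written differently. In (\ref{eq:cost}) the same function $q$ is charged at all $N$ predicted states.
\end{rem}

\section{Stability and optimality without terminal weight}\label{sec:main}

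\subsection{Main results}

First let $x^+=Ax+Bu$ be unconstrained, with $q_0(x)=x^TQ_0x$, $r(u)=u^TRu$ and $Q_0,R\succ0$. On positive semidefinite quadratic forms, $T$ acts as the Riccati map
\[
\Ric(X)=A^TXA-A^TXB(R+B^TXB)^{-1}B^TXA .
\]
Write $W_n(Q)$ for the matrices (\ref{eq:W}) generated by $q(x)=x^TQx$.

\begin{thm}[Linear systems, every horizon]\label{thm:lq}
Let $P\succeq0$ satisfy $P\succeq Q_0+\Ric(P)$. For every $N\ge1$ there is a matrix $Q$ such that
\[
Q_0\preceq Q\preceq P,\qquad W_N(Q)=P .
\]
MPC with horizon $N$, weights $(Q,R)$ and no terminal weight is then the stabilising feedback $u=-(R+B^TPB)^{-1}B^TPAx$. In particular, if $(A,B)$ is stabilisable, the infinite horizon optimal controller for $(Q_0,R)$ is obtained at every horizon.
\end{thm}

\begin{rem}
Suppose a design uses horizon $M$ and a terminal weight $P_f\succeq0$ with the standard property $\Ric(Q_0+P_f)\preceq P_f$. The matrices $P_1=Q_0+P_f$, $P_{n+1}=Q_0+\Ric(P_n)$ are nonincreasing, so Theorem~\ref{thm:lq} applies to $P=P_M$. Hence the same controller is obtained without terminal weight at any horizon $N$, shorter or longer than $M$.
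\end{rem}

\begin{cor}\label{cor:local}
Let $f$ be continuously differentiable with a stabilisable linearisation $(A,B)$ at the origin, and let the origin be interior to $\X$ and to $\U$. Let $K$ be the optimal gain for $(A,B,Q_0,R)$. For every $N\ge1$ there is $Q\succeq Q_0$ such that MPC with weights $(Q,R)$ applies $u=Kx+o(|x|)$ near the origin and is locally exponentially stabilising.
\end{cor}

The next two theorems concern the whole of $\X$.

\begin{thm}[Nonlinear systems, achievable performance]\label{thm:pos}
Assume A1 and let $F$ be a Lyapunov weight. Let $c\ge N$, or let $N=2$ and $c>1$. Then there is a continuous retuning $q\ge q_0$ for horizon $N$ under which the origin is asymptotically stable with region of attraction $\X$, and every closed-loop trajectory satisfies
\[
J\le c\,TF(x(0)).
\]
Under A2 one may take $F=V$, which gives $J\le cJ^*(x(0))$.
\end{thm}

\begin{thm}[Nonlinear systems, unavoidable loss]\label{thm:neg}
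There is an absolute constant $\beta>0$ with the following property. For every $N\ge3$ there is a system satisfying A1--A2, with smooth $f$, $q_0(x)=|x|^2$ and $r(u)=|u|^2$, such that for every retuning for horizon $N$ there is a state $x$ with $J^*(x)>0$ from which all closed-loop trajectories have
\[
J\ge N^\beta J^*(x).
\]
\end{thm}

To summarise, take the worst ratio $J/J^*$ over initial states and closed-loop trajectories (with $0/0=1$), then its infimum over retunings, and then the supremum over systems satisfying A1--A2. Call the result $\pi_N$. Theorems~\ref{thm:pos} and~\ref{thm:neg} give
\begin{equation}\label{eq:price}
\pi_1=\pi_2=1,\qquad N^\beta\le\pi_N\le N\quad(N\ge3).
\end{equation}

\begin{rem}
On the system of Theorem~\ref{thm:neg}, optimal control is achieved at horizon $N$ with the terminal weight $J^*$, and at horizon one with $q=V$. The loss comes from combining a longer horizon with the absence of a terminal weight. It applies to any Borel parametrisation of $q$, including neural networks, and the designer may know the system exactly.
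\end{rem}

\subsection{Proofs for linear systems}

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
For $N=1$ take $Q=P$. Let $N\ge2$. Since $P\succeq Q_0\succ0$, we may choose coordinates in which $P=I$. Then $\Ric(I)\prec I$. For a symmetric matrix $H$, write $H=H_+-H_-$ for its spectral decomposition into positive and negative parts. The map
\[
Q\mapsto\big[I-\Ric(W_{N-1}(Q))\big]_+
\]
is continuous and sends the compact convex set $\{Q:0\preceq Q\preceq I\}$ into itself. By Brouwer's theorem it has a fixed point $Q$. With $H=I-\Ric(W_{N-1}(Q))$ we have
\[
Q=H_+,\qquad W_N=Q+I-H=I+H_- .
\]
Suppose $H_-\ne0$. Let $t>1$ be the largest eigenvalue of $W_N$, with unit eigenvector $v$. This vector is in the range of $H_-$, so $Qv=0$. Since $W_{N-1}\preceq W_N\preceq tI$,
\[
t=v^TW_Nv=v^T\Ric(W_{N-1})v\le v^T\Ric(tI)v\le t\,v^T\Ric(I)v<t,
\]
a contradiction. Hence $W_N=P$, and
\[
P\succeq Q=P-\Ric(W_{N-1})\succeq P-\Ric(P)\succeq Q_0 .
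\]
The formula for the feedback follows from (\ref{eq:law}). Along the closed loop, $x^TPx$ decreases by at least $x^TQ_0x$ at each step. For the last assertion, let $P$ be the stabilising solution of $P=Q_0+\Ric(P)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Take $Q$ from Theorem~\ref{thm:lq}. For small $x$, the zero input sequence is admissible and costs $O(|x|^2)$. Since $R\succ0$, minimisers exist, have size $O(|x|)$, and meet no constraint. On input sequences of this size, the gradient of (\ref{eq:cost}) differs by $o(|x|)$ from that of the linearised problem, whose Hessian is positive definite. Hence $u=Kx+o(|x|)$ and $x^+=(A+BK)x+o(|x|)$, with $A+BK$ Schur.
\end{proof}

At horizon two the weight can be found by a simple iteration.

\begin{prop}\label{prop:two}
Under the hypothesis of Theorem~\ref{thm:lq}, the equation $W_2(Q)=P$ has exactly one positive semidefinite solution. It is the limit of $X_0=0$, $X_{j+1}=P-\Ric(X_j)$.
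\end{prop}

\begin{proof}
Put $G=BR^{-1}B^T$ and $\Lambda_X=(I+GX)^{-1}A$. Let $X\succeq0$ solve $X+\Ric(X)=P$. Then $X\succeq P-\Ric(P)\succ0$. We first show that $\Lambda=\Lambda_X$ is Schur. Choose coordinates with $X=I$, and put $S=I+G$ and $Y=(S^{-1}+\Lambda\Lambda^T)^{-1}$. Then $A=S\Lambda$ and $P=I+\Lambda^TS\Lambda$. The matrix inversion lemma gives
\[
P^{-1}=I-\Lambda^TY\Lambda,\qquad AP^{-1}A^T=S-Y .
\]
By Schur complements, $P\succ\Ric(P)=A^T(P^{-1}+G)^{-1}A$ is equivalent to $P^{-1}+G\succ AP^{-1}A^T$. This reads $Y\succ\Lambda^TY\Lambda$, so $\Lambda$ is Schur.

If $X'$ is another solution, then
\[
X-X'=\Ric(X')-\Ric(X)=-\Lambda_X^T(X-X')\Lambda_{X'} .
\]
Iterating this identity gives $X=X'$.

The map $X\mapsto P-\Ric(X)$ reverses order and preserves $\{X:0\preceq X\preceq P\}$. So the even and odd iterates converge monotonically to limits with $X_e+\Ric(X_o)=P=X_o+\Ric(X_e)$. Consider the system with state matrix $\left[\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right]$ and two diagonal copies of each of $B,R,Q_0,P$. Both $\operatorname{diag}(X_e,X_o)$ and $\operatorname{diag}(X_o,X_e)$ solve its equation. By uniqueness, $X_e=X_o$.
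\end{proof}

\subsection{Stability and performance proof for nonlinear systems}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
We may assume $\X\ne\{0\}$. It suffices to find a continuous $q\ge q_0$ with
\begin{equation}\label{eq:cert}
q_0+TW_N\le W_N\le cF .
\end{equation}
Indeed, along the closed loop $W_N(x^+)\le TW_N(x)\le W_N(x)-q_0(x)$, so $W_N$ is a Lyapunov function on $\X$. Moreover
\[
TW_N(x)=r(u)+W_N(x^+)\ge r(u)+q_0(x^+)+TW_N(x^+).
\]
Summing gives $J\le TW_N(x(0))\le c\,TF(x(0))$.

\emph{The case $c\ge N$.} Take $q=F$, so that the OSVF is $m=TF\le F-q_0$. Let $J_n=TW_n$ be the optimal $n$-step cost for $n\ge1$, and $J_0=0$. A one-step optimal input gives $m(x^+)\le F(x^+)\le m(x)$. Repeating such inputs shows that $J_n\le nm$, and so $W_N=F+J_{N-1}\le NF$.

Let $x_0,\dots,x_{N-1}$ be optimal for $J_{N-1}(x_0)$, and let $j$ be the last index with $m(x_j)\le m(x_0)$. If $j<N-1$, the remaining $N-1-j$ stages cost at most $(N-1-j)m(x_0)$ in total. One of them then costs at most $m(x_0)$, so $m(x_i)\le F(x_i)\le m(x_0)$ for some $i>j$. This contradicts the choice of $j$. Hence $j=N-1$, and appending one step gives $J_N\le J_{N-1}+m$. Therefore
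\[
W_N=F+J_{N-1}\ge q_0+m+J_{N-1}\ge q_0+TW_N .
\]

\emph{The case $N=2$, $c=1+\varepsilon$.} Put $G=cF$, so that $G-TG\ge cq_0$. Define
\[
\vartheta(x)=1-\frac{\varepsilon q_0(x)}{\max_\X G}\in[1/c,1],\qquad
\Gamma q=\vartheta\,(G-Tq).
\]
The map $\Gamma$ reverses order and preserves the set of continuous $q$ with $q_0\le q\le G$. Hence the functions $q_j=\Gamma^jq_0$ satisfy
\[
q_0\le q_2\le q_4\le\dots\le q_3\le q_1 .
\]
Let $d_j=\|q_{j+1}-q_j\|_\infty$ and fix $\eta>0$. On the compact set $\{G\ge\eta\}$, which excludes the origin, $\vartheta$ is bounded by some $\vartheta_\eta<1$. Outside that set all iterates lie in $[0,\eta]$. Since $T$ is nonexpansive,
\[
d_{j+1}\le\max\{\eta,\vartheta_\eta d_j\}.
\]
As $\eta$ is arbitrary, $d_j\to0$. The iterates are nested, so they converge uniformly to a continuous fixed point $q$. It satisfies
\[
W_2=q+Tq=G-(1-\vartheta)(G-Tq),
\]
and thus $G-\varepsilon q_0\le W_2\le G$. Consequently $W_2\ge q_0+TG\ge q_0+TW_2$.
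\end{proof}

\section{The loss at horizons longer than two}\label{sec:lower}

The last proof uses the fact that the equation $q=F-Tq$ does not amplify errors. At horizon three the corresponding equation can add and double signals. We use this to build an instance with no approximate measurable solution. We then show that the resulting small loss can be made to compound over successive time scales.

\subsection{A network with no measurable labelling}

A \emph{network} is a set of nodes, each with finitely many outgoing arcs $v\to v'$ of cost $c(v,v')\in[0,1]$. Given labels $p(v)\in\mathbb R^2$, let $(a_1,a_2)$ be the componentwise minimum of $(1,1)$ and of all the vectors $p(v')+c(v,v')(1,1)$ over the arcs leaving $v$. The \emph{rule} at $v$ is
\begin{equation}\label{eq:rule}
p(v)=(1-a_2,\;1-a_2+a_1).
\end{equation}
A \emph{$\delta$-labelling} takes values in $[-\delta,\infty)^2$ and satisfies the rule at every node with error at most $\delta$ in each coordinate.

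Let $\Omega=\{0,1\}^{\mathbb N}$ carry the fair product measure $\mu$, and let $\mathsf S$ be the left shift on $\Omega$.

\begin{lem}\label{lem:net}
There are $\delta_0\in(0,1)$ and a network $\mathcal N$ that has no Borel $\delta_0$-labelling. Its nodes form finitely many copies of $\Omega$, and its arcs and their costs depend continuously on the node.
\end{lem}

\begin{proof}
Say that the label $(a,1)$ \emph{encodes} $a\in[0,1]$. We first construct gates for the exact rule. Arcs have cost zero unless stated otherwise.
\begin{itemize}
\item \emph{Sink.} A node with no arcs has label $(0,1)$.
\item \emph{Reader.} Let $v$ have a nonnegative label $(p_1,p_2)$, and put $a=\min\{p_2,1\}$. A node with arcs to $v$ and to a sink has label $(1-a,1-a)$. A node whose only arc points to that node encodes $a$.
\item \emph{Constant.} A node with one arc, of cost $c$, to a sink has label $(0,c)$. A reader of it encodes $c$.
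\item \emph{Negation.} Place a path of two nodes in front of a node encoding $a$. Their labels are $(0,a)$ and $(1-a,1-a)$. A reader of the latter encodes $1-a$.
\item \emph{Sum.} From nodes encoding $a$ and $a'$ we have the labels $(a,1)$ and $(1-a',1-a')$. A node with arcs to both has label $(a',\min\{a+a',1\})$. A reader of it encodes $\min\{a+a',1\}$.
\end{itemize}
One constant, one sum, one negation and three doublings give a finite acyclic circuit for
\[
h_\theta(a)=\min\{1,8\max\{\theta-a,0\}\}.
\]
Take one copy of this circuit for each $\omega\in\Omega$. Use $\theta(\omega)=1/3$ if the first digit of $\omega$ is $0$, and $\theta(\omega)=2/3$ otherwise. The input node of copy $\omega$ is the output node of copy $\mathsf S\omega$. This defines $\mathcal N$.

Suppose that a Borel $\delta$-labelling exists. The right side of (\ref{eq:rule}) is $2$-Lipschitz in the labels for the maximum norm, and the circuit has a fixed size. Each output node is the output of a reader. Its label is therefore within $O(\delta)$ of $(a(\omega),1)$, where $a(\omega)$ is its first coordinate clipped to $[0,1]$. Propagating this error once through the circuit gives
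\[
\big|a(\omega)-h_{\theta(\omega)}(a(\mathsf S\omega))\big|\le1/8
\]
when $\delta$ is a sufficiently small absolute constant $\delta_0$.

Call $\omega$ \emph{low} if $a(\omega)\le1/8$, \emph{high} if $a(\omega)\ge7/8$, and \emph{undecided} otherwise. These are Borel sets. If $\mathsf S\omega$ is low then $\omega$ is high, and if $\mathsf S\omega$ is high then $\omega$ is low. So $\mathsf S$ maps undecided points to undecided points.

Next, $h_\theta$ takes only the values $0$ and $1$ outside $(\theta-1/8,\theta)$, and these intervals are disjoint for the two values of $\theta$. Hence at most one of the two preimages of any point is undecided. The undecided set thus has at most half its own measure, and is null.

It follows that the low set $L$ satisfies $\mathsf S^{-1}L=\Omega\setminus L$ up to a null set. Then $\mu(L)=1/2$ and $\mathsf S^{-2}L=L$ up to a null set. This contradicts the ergodicity of the Bernoulli shift $\mathsf S^2$.
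\end{proof}

From now on $\gamma=\delta_0/12$ is fixed.

\subsection{Realising the network in a constrained system}\label{sec:graph}

Our systems are described as directed graphs with nonnegative edge costs. An edge is \emph{free} if its cost is zero, and all edges are free unless stated otherwise. The origin has only a free loop. The other states form finitely many pieces, each a point or a finite product of Cantor sets and compact intervals. The outgoing edges and their costs vary continuously with the state.

Such a graph becomes a system (\ref{eq:sys}) as follows. Place the pieces disjointly in some $\mathbb R^\nu\setminus\{0\}$, and let $Z$ be their union with the origin. The triples (source, target, cost) of the edges form a compact set. Every closed subset of a Euclidean space is the zero set of a smooth function, so let $\chi$ be smooth and vanish exactly on these triples. Put
\[
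x=(\xi,\zeta),\qquad u=(\xi',\rho),\qquad
f(x,u)=\big(\xi',\chi(\xi,\xi',\rho^2)\big),\qquad \X=Z\times\{0\},
\]
and let $\U$ be a large closed ball. The admissible moves are exactly the edges, and A1 holds with $q_0=|x|^2$ and $r=|u|^2$.

The true cost of a move is its edge cost plus $2|\xi'|^2$, which we call the \emph{true weight} of its target. By placing the pieces near the origin, we can make all true weights at most a given $\eta>0$, while they stay bounded away from zero off the origin. We can also give one isolated state true weight $1$.

Similarly, the retuned cost of a move is its edge cost plus $q(\xi',0)+|\xi'|^2$. We absorb the last term into $q$, which remains Borel, nonnegative and zero at the origin. Thus (\ref{eq:W}) and (\ref{eq:law}) may be used with $r$ replaced by the edge cost.

In both graphs below $J^*$ is bounded. Since true weights are bounded below off the origin, optimal trajectories for a long enough finite horizon reach the origin. So $J^*$ equals a finite horizon optimal cost, and A2 holds.

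\begin{defn}
Let $z$ be a state, $d\ge1$ an integer and $\lambda>0$. The \emph{network over $z$ with delay $d$ and scale $\lambda$} is obtained by replacing each node $v$ of $\mathcal N$ by a directed path of $d$ states, whose first state is again called $v$. The last state of this path has a free edge to $z$. For each arc $v\to v'$ it also has an edge of cost $\lambda c(v,v')$ to $v'$. We write $\sigma(v)$ for the sum of $q$ along the path.
\end{defn}

\begin{lem}\label{lem:insert}
Consider such a network with $3d\le N$, a Borel weight $q\ge0$ and a real number $b$. Put $g_j=(W_{N-jd}-b)/\lambda$ for $0\le j\le3$. Then the following three conditions cannot all hold:
\begin{enumerate}
\item[(i)] $|g_1(z)-1|\le4\gamma$ and $|g_2(z)-1|\le4\gamma$;
\item[(ii)] $|g_2(v)-\sigma(v)/\lambda|\le4\gamma$ for all nodes $v$;
\item[(iii)] $|g_0(v)-1|\le4\gamma$ for all nodes $v$.
\end{enumerate}
\end{lem}

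\begin{proof}
For $j=0,1,2$, dynamic programming gives
\begin{equation}\label{eq:g}
g_j(v)=\frac{\sigma(v)}{\lambda}
+\min\Big\{g_{j+1}(z),\ \min_{v\to v'}\big[c(v,v')+g_{j+1}(v')\big]\Big\}.
\end{equation}
Each $W_n$ is Borel on the network, because it is obtained from $q$ and the numbers $W_i(z)$ by finitely many sums and minima.

Assume (i)--(iii), and label $v$ by $(g_2(v),g_1(v))$. By (ii), $g_1(v)\ge g_2(v)\ge-4\gamma$. With $a_1,a_2$ as in (\ref{eq:rule}), conditions (i) and (iii) and equation (\ref{eq:g}) give
\[
|g_1(v)-\sigma(v)/\lambda-a_1|\le4\gamma,\qquad
|1-\sigma(v)/\lambda-a_2|\le8\gamma .
\]
Together with (ii), this shows that the rule holds within $12\gamma=\delta_0$, contrary to Lemma~\ref{lem:net}.
\end{proof}

We also need a way to turn a wrong value of $W_N$ into a wrong decision. A \emph{probe of $x$ with price $\rho$} is a state with no incoming edges, a free edge to $x$, and an edge of cost $\rho$ to the origin. Since $W_N(0)=0$, MPC pays $\rho$ if $W_N(x)>\rho$, and moves to $x$ if $W_N(x)<\rho$.

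\begin{prop}\label{prop:fixed}
For every $N\ge3$, the conclusion of Theorem~\ref{thm:neg} holds with $1+\gamma/2$ in place of $N^\beta$.
\end{prop}

\begin{proof}
Take a path $z=z_1\to\dots\to z_{N-2}\to0$ and the network over $z$ with $d=\lambda=1$. Give $z_{N-2}$ true weight $1$, and all other states true weight at most $\eta$. To each nonzero state $x$ of this graph attach probes with prices $1+\gamma$ and $1-\gamma$. From either probe, the least true cost of a trajectory through $x$ lies in $[1,1+N\eta]$.

If $W_N(x)>1+\gamma$, the first probe has $J/J^*\ge(1+\gamma)/(1+N\eta)$. If $W_N(x)<1-\gamma$, the second has $J/J^*\ge1/(1-\gamma)$. Both ratios are at least $1+\gamma/2$ when $\eta$ is small.

It remains to exclude the case $|W_N(x)-1|\le\gamma$ for all such $x$. In that case (iii) of Lemma~\ref{lem:insert} holds with $b=0$. So does (i), because $W_{N-2}(z)=W_{N-1}(z)=W_N(z)$. Finally
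\[
0\le W_{N-3}(z)=W_N(z)-W_N(z_{N-2})\le2\gamma,
\]
and (\ref{eq:g}) with $j=2$ gives (ii). This contradicts the lemma.
\end{proof}

\subsection{Amplification of the loss}

Define the absolute constants $D$ and $\alpha>0$ by
\[
D=2\lceil2/\gamma\rceil,\qquad D^\alpha=1+\gamma .
\]
The idea is that a predicted cost concentrated in $d$ stages forces the designer to put a larger cost into $Dd$ stages somewhere upstream, although the true cost hardly changes. Probes cannot enforce accurate values of $W_N$ when a large loss is tolerated. We use instead cycles in which the controller would stay forever.

\begin{prop}\label{prop:amp}
If $C=\frac12(N/D)^\alpha\ge1$, the conclusion of Theorem~\ref{thm:neg} holds with $C/2$ in place of $N^\beta$.
\end{prop}

\begin{proof}
Put $\epsilon=\gamma/(8C)$ and $L=\lceil2C/\epsilon^2\rceil+3$.

\emph{Step 1: the graph.} Level $0$ consists of the states $e_1,\dots,e_{N-1}$ of a path $e_1\to\dots\to e_{N-1}\to0$ whose last edge costs $1$. For each state $y$ of level $i<L$, level $i+1$ contains the following disjoint modules.
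\begin{itemize}
\item A \emph{delay line}: a path of $N$ states followed by an edge to $y$.
\item For each $1\le n\le N$, a \emph{loop}: a path of $n$ states whose last state has edges to its first state and to $y$.
\item For each integer $1\le d\le N/D$ and each $\lambda\in[1/2,C]$, a \emph{test}: a path $h_N\to\dots\to h_1$, together with the network over $z=h_{N-2d}$ with delay $d$ and scale $\lambda$. The state $h_1$ has edges to $y$, to $h_d$, and to every node $v$ of this network.
\end{itemize}
Finally, attach a probe with price $C$ to each state of levels $0,\dots,L$. A state of level $i+1$ is specified by $y$, a finite index, and possibly $\lambda$ and $\omega$. The graph is therefore of the kind described in Section~\ref{sec:graph}.

Every state of levels $0,\dots,L$ has a path to the origin with total edge cost $1$ and at most $N(L+1)$ nonzero states. With true weights at most $1/(N(L+1))$, we get $0<J^*\le2$ off the origin.

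Fix a retuning and suppose that the conclusion fails. The probes then give
\begin{equation}\label{eq:bounded}
W_N\le C\quad\text{on levels }0,\dots,L .
\end{equation}
The only edge leaving a loop or a test is its edge to $y$. If this edge did not minimise (\ref{eq:law}), every closed-loop trajectory starting in the module would remain there and have infinite true cost. Hence
\begin{equation}\label{eq:nostall}
W_N(x)\ge W_N(y)
\end{equation}
when $x$ is the first state of a loop attached to $y$, or is $h_d$ or a node $v$ in a test attached to $y$. We derive a contradiction from these two facts.

\emph{Step 2: an extremal state and time scale.} For $x$ of level $\lev(x)$ and $1\le n\le N$, define
\[
t_n(x)=W_N(x)-W_{N-n}(x),\qquad
\Psi(x,n)=n^{-\alpha}t_n(x)+\epsilon W_N(x)-\epsilon^2\lev(x).
\]
Choose $(y,d)$ with $\Psi(y,d)\ge\sup\Psi-\epsilon^2$, and put $s=t_d(y)$ and $w=W_N(y)$. Since $t_1(e_1)=1$, we have $\Psi(y,d)\ge0$. By (\ref{eq:bounded}), $\lev(y)\le2C/\epsilon^2\le L-3$. Whenever $\lev(x)\le\lev(y)+3$,
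\begin{equation}\label{eq:max}
n^{-\alpha}t_n(x)+\epsilon W_N(x)\le d^{-\alpha}s+\epsilon w+4\epsilon^2 .
\end{equation}
Here $\epsilon w+4\epsilon^2\le\gamma/2$. Taking $(x,n)=(e_1,1)$ gives $d^{-\alpha}s\ge1/2$. It follows that $s\in[1/2,C]$ and $d^\alpha\le2C$, that is, $Dd\le N$. The right side of (\ref{eq:max}) is at most $(1+\gamma)d^{-\alpha}s$. Since $D^\alpha=1+\gamma$, we obtain
\begin{equation}\label{eq:tail}
t_n(x)\le(1+3\gamma)s\qquad\text{if }n\le Dd,\ \lev(x)\le\lev(y)+3 .
\end{equation}
If $x'$ lies $N-n$ steps before $x$ on its delay line (with $x'=x$ when $n=N$), then $t_n(x')=W_n(x)$. Therefore
\begin{equation}\label{eq:front}
W_n(x)\le(1+3\gamma)s\qquad\text{if }n\le Dd,\ \lev(x)\le\lev(y)+2 .
\end{equation}

\emph{Step 3: the test at this scale.} Consider the test attached to $y$ with delay $d$ and scale $\lambda=s$. Put $S_i=q(h_1)+\dots+q(h_i)$. By (\ref{eq:nostall}),
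\[
w\le W_N(h_d)\le S_d+W_{N-d}(y),
\]
so $S_d\ge s$. We have $t_d(h_N)=S_d$ and $W_N(h_N)=S_N$. Applying (\ref{eq:max}) to $(h_N,d)$ gives
\begin{equation}\label{eq:total}
S_N\le w+4\epsilon\le w+\gamma s .
\end{equation}
Let $b=W_{N-3d}(z)=S_{N-2d}-S_d$, and define $g_j$ as in Lemma~\ref{lem:insert}. Then $g_3(z)=0$, and by (\ref{eq:tail})
\[
1\le S_d/s=g_2(z)\le g_1(z)\le g_0(z)=t_{3d}(z)/s\le1+3\gamma .
\]
This proves (i). For any node $v$, (\ref{eq:nostall}) and (\ref{eq:total}) give
\[
g_0(v)\ge\frac{w-b}{s}\ge\frac{S_N-\gamma s-S_{N-2d}+S_d}{s}\ge1-\gamma,
\]
which is the lower bound in (iii). By (\ref{eq:tail}) it follows that $g_3(v)=g_0(v)-t_{3d}(v)/s\ge-4\gamma$ for all nodes. Equation (\ref{eq:g}) with $j=2$ now yields
\begin{equation}\label{eq:g2}
-4\gamma\le g_2(v)-\sigma(v)/s\le0,
\end{equation}
which proves (ii).

\emph{Step 4: the upper bound in (iii).} Fix $v$ and put $\tau=t_{2d}(v)$. By (\ref{eq:g2}),
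\[
g_0(v)=g_2(v)+\tau/s\le(\sigma(v)+\tau)/s .
\]
Also $\sigma(v)=W_d(v)\le(1+3\gamma)s$ by (\ref{eq:front}). So $g_0(v)\le1+4\gamma$ if $\tau\le\gamma s$.

Suppose instead that $\tau>\gamma s$. Take the loop of length $2d$ attached to $v$. Let $o$ be its first state, of level $\lev(y)+2$, and let $\sigma'$ be the sum of $q$ along it. By (\ref{eq:nostall}),
\[
W_N(v)\le W_N(o)\le\sigma'+W_{N-2d}(v),
\]
so $\sigma'\ge\tau$. Consider any trajectory of $Dd$ states starting at $o$. If it stays in the loop, it goes round $D/2$ times and costs at least $(D/2)\gamma s\ge2s$. Otherwise it traverses the loop at least once and then the whole path of $v$, and costs at least $\tau+\sigma(v)$. By (\ref{eq:front}),
\[
\min\{2s,\ \tau+\sigma(v)\}\le W_{Dd}(o)\le(1+3\gamma)s<2s .
\]
Hence $g_0(v)\le1+3\gamma$ in this case.

All three conditions of Lemma~\ref{lem:insert} hold, which is the desired contradiction.
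\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Choose $N_0\ge3$ such that $\frac14(N/D)^\alpha\ge N^{\alpha/2}$ for all $N\ge N_0$. Then choose $\beta\in(0,\alpha/2]$ with $N_0^\beta\le1+\gamma/2$. Use Proposition~\ref{prop:fixed} for $3\le N<N_0$ and Proposition~\ref{prop:amp} for $N\ge N_0$.
\end{proof}

\section{The autonomous agent revisited}\label{sec:example}

The mobile agent of \citet{chen} has
\[
A=\begin{bmatrix}0.7&0.1\\0.8&0.6\end{bmatrix},\qquad
B=\begin{bmatrix}0.8\\-0.5\end{bmatrix},\qquad Q_0=I,\qquad R=0.01 .
\]
It is open-loop stable, but one-step MPC with these weights has a closed-loop pole near $1.032$. Chen stabilises it by adding a contractive terminal constraint.

Solving $W_N(Q^{(N)})=P$, where $P=Q_0+\Ric(P)$, gives approximately
\[
Q^{(1)}=\begin{bmatrix}3.638&1.409\\1.409&1.753\end{bmatrix},\quad
Q^{(2)}=\begin{bmatrix}1.834&0.445\\0.445&1.237\end{bmatrix},\quad
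Q^{(3)}=\begin{bmatrix}1.331&0.177\\0.177&1.094\end{bmatrix}.
\]
Without constraints, MPC with horizon $N$ and state weight $Q^{(N)}$ gives the same feedback in all three cases,
\[
u\approx-1.057x_1-0.225x_2,
\]
with poles near $0.563$ and $0.004$. This is the infinite horizon optimal controller for the original weights, and it is obtained with neither a terminal weight nor a terminal constraint. Under the bound $|u|\le10$, the same feedback results in a neighbourhood of the origin.

\section{Conclusions}\label{sec:concl}

With the input weight fixed, retuning the state weight replaces the terminal weight exactly, at every horizon, in unconstrained positive definite linear quadratic problems. For nonlinear systems satisfying A1--A2 it can always provide stability. It can guarantee an arbitrarily small loss of performance on this whole class if and only if the horizon is one or two, and the worst-case loss grows polynomially with the horizon beyond that. The very short horizons emphasised by \citet{chen} are thus the ones for which changing the state weight is a complete design method.

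The results have limits. Theorem~\ref{thm:pos} starts from a Lyapunov weight and does not make one easier to find. For $N\ge3$, Theorem~\ref{thm:lq} proves existence but gives neither uniqueness nor an efficient algorithm. Theorem~\ref{thm:neg} uses artificial systems that depend on $N$, and it does not cover a redesign of the input weight beyond scaling. Its exponent is very small, and we have not determined the exact growth of $\pi_N$ in (\ref{eq:price}). We also do not know whether any loss is unavoidable for linear systems with convex constraints.

\end{document}
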